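\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\real}{Re}

\title{\LARGE \bf
Exact Growth Exponent for the Worst-Case Error of Decentralized Temporal Difference Learning with a Given Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what the spectral gap of the weight matrix can guarantee for decentralized temporal difference (TD) learning with linear function approximation. The spectral radii that govern stability and convergence rate have simple bounds in terms of the gap, independent of the number $M$ of agents. We show that the estimation error has no such bound. Over doubly stochastic matrices whose nontrivial eigenvalues have modulus at most $\rho$, the worst steady-state error in excess of centralized TD is $\big((1-\rho^2)/(r^2-\rho^2)\big)^{M+o(M)}$. Here $r=1-(1+\gamma)\alpha>\rho$, $\alpha$ is the learning rate, and $\gamma$ is the discount factor. The lower bound comes from an explicit nonsymmetric matrix and a two-state environment. The matching upper bound rests on a new resolvent estimate for stochastic matrices. We also show that the singular-value restriction on $\alpha$ in existing error bounds is sharp, even among networks with the same eigenvalues as exact averaging.
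\end{abstract}

\section{INTRODUCTION}

Policy evaluation is a basic step in reinforcement learning, and temporal difference (TD) learning \cite{sutton} is the usual way to carry it out without a model. With linear function approximation, its asymptotic convergence is classical \cite{tvr}. Its finite-time error has been bounded \cite{bhandari,srikant} and also computed exactly \cite{husyed}.

This work concerns the multi-agent version of the problem. A group of $M$ agents observes one environment, each agent receives a private reward, and the goal is the value function of the average reward. In decentralized TD learning, each agent adds a local TD correction to a weighted average of its neighbors' estimates. The weights form a doubly stochastic matrix $W$.

Upper bounds for this method are given in \cite{sun,doan}, and a tracking variant for directed networks is analyzed in \cite{yang}. The bound of Doan, Maguluri, and Romberg \cite{doan} does not grow with $M$, but it limits the learning rate through the second singular value of $W$. Guo and Hu \cite{guohu} used Markov jump linear system (MJLS) theory to obtain exact formulas, in which stability and convergence rate are governed by the spectral radii of two matrices $\HH_{11}$ and $\HH_{22}$. They asked whether these radii have simple bounds in terms of the spectral gap of $W$, and suggested that this could lead to error bounds like those of \cite{doan}; see \cite[Remark 2]{guohu}.

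We show that the radii do have such bounds, and that the second step fails under the assumptions of \cite{guohu}, which allow nonsymmetric weights. Let $\Delta_M(\rho)$ be the largest steady-state error, in excess of centralized TD, of a stable network with spectral gap at least $1-\rho$. Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}\label{eq:main}
\lim_{M\to\infty}\frac{\log\Delta_M(\rho)}{M}
=\log\frac{1-\rho^2}{(1-(1+\gamma)\alpha)^2-\rho^2}
\end{equation}
whenever $0<(1+\gamma)\alpha<1-\rho$. The effect is large at moderate sizes. We give two networks of $1000$ agents with the same spectra of $\HH_{11}$ and $\HH_{22}$ on the same problem, whose steady-state errors are below $10^{-5}$ and above $10^{21}$.

Our analysis draws on several lines of research. Amplification by non-normal matrices is classical \cite{trefethen}, and exponential amplification is known for vehicle platoons with asymmetric coupling \cite{herman}. In decentralized optimization, non-normality enters the recent upper bounds of \cite{alghunaim}. Mehta and Schulman \cite{mehta} showed that a doubly stochastic matrix can expand poorly although its nontrivial eigenvalues vanish. The closest result to our upper bound is Szehr's resolvent estimate \cite{szehr}, which is optimal for general contractions but overestimates the exponent in \eqref{eq:main} for every $\rho>0$. To get the exact exponent, we exploit the nonnegativity of $W$ through cycle expansions in the style of \cite{viennot,scottsokal}.

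\section{PRELIMINARIES}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\sigma(\cdot)$ for the spectral radius, and $a_+=\max\{a,0\}$. The vectors $e_m$ form the standard basis of $\R^M$, $\one$ is their sum, and $J=\one\one^\tp/M$. For a doubly stochastic $W$, we set
$$N=W-J,\qquad \rho(W)=\sigma(N).$$
Thus $1-\rho(W)$ is the (absolute) spectral gap, and $\norm{N}\le1$ is the second singular value of $W$. The principal submatrix on an index set $U$ is $W_U$. For power series, $\preceq$ denotes coefficientwise inequality.

\subsection{Decentralized TD(0) with linear function approximation}
Under fixed policies, the shared state $s^k$ is a finite Markov chain. Let $\phi(s)\in\R^p$ be the feature vector, $R_m(s,s')$ the reward of agent $m$, and $\gamma\in[0,1)$ the discount factor. Put $z^k=(s^k,s^{k+1})$ and
$$A(z^k)=\phi(s^k)\big(\gamma\phi(s^{k+1})-\phi(s^k)\big)^\tp .$$
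Starting from deterministic weights, the agents iterate
\begin{equation}\label{eq:td}
\begin{split}
\theta_m^{k+1}={}&\sum_{m'}W_{mm'}\theta_{m'}^k\\
&+\alpha\big(A(z^k)\theta_m^k+R_m(z^k)\phi(s^k)\big).
\end{split}
\end{equation}
The estimation error is $\delta^k=\frac1M\sum_m\EE\norm{\theta_m^k-\theta^*}^2$, where $\theta^*$ is the TD fixed point for the average reward. We use the assumptions of \cite{guohu}, normalized as in \cite{doan}.

\begin{assumption}\label{as:W}
The matrix $W$ is doubly stochastic, and its positive entries define a connected undirected graph.
\end{assumption}

\begin{assumption}\label{as:P}
The chain $\{s^k\}$ is irreducible and aperiodic, the feature matrix has full column rank, $\norm{\phi(s)}\le1$, and $|R_m(s,s')|\le1$.
\end{assumption}

Throughout, we set
$$\eta=(1+\gamma)\alpha,\qquad r=1-\eta,$$
and assume $0<\eta<1$. Notice that $\norm{\alpha A(z^k)}\le\eta$.

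\subsection{The MJLS description}
Number the pairs $(s,s')$ that have positive transition probability. Let $p_{ij}$ be the transition probabilities of $\{z^k\}$, let $A_i$ be the value of $A$ at pair $i$, and put $H_i=W\otimes I_p+\alpha I_M\otimes A_i$. The matrices $\HH_{11}$ and $\HH_{22}$ have $(j,i)$-th blocks $p_{ij}H_i$ and $p_{ij}H_i\otimes H_i$, respectively. We call \eqref{eq:td} \emph{stable} if $\sigma(\HH_{22})<1$.

\begin{fact}[{\cite[Section III-C]{guohu}}]\label{fact:mjls}
If \eqref{eq:td} is stable, then the first and second moments of $(\theta_1^k,\dots,\theta_M^k)$ converge to limits independent of the initialization. In particular, $\delta^\infty=\lim_k\delta^k$ exists.
\end{fact}

We write $\bar\sigma_1$ and $\bar\sigma_2$ for the values of $\sigma(\HH_{11})$ and $\sigma(\HH_{22})$ when $M=1$.

\subsection{Problem statement}
The average $\bar\theta^k=\frac1M\sum_m\theta_m^k$ follows centralized TD(0), so its error $\bar\delta^k=\EE\norm{\bar\theta^k-\theta^*}^2$ does not depend on $W$. Stack the vectors $\theta_m^k-\bar\theta^k$ into $\xi^k$. Then
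$$\delta^k=\bar\delta^k+D^k,\qquad D^k=\tfrac1M\EE\norm{\xi^k}^2,$$
and \eqref{eq:td} gives
\begin{equation}\label{eq:dis}
\xi^{k+1}=\big(N\otimes I_p+\alpha I_M\otimes A(z^k)\big)\xi^k+\alpha G^k .
\end{equation}
Here $G^k$ stacks the vectors $R_m(z^k)\phi(s^k)$ minus their average, so $\norm{G^k}\le\sqrt M$.

Fix $\alpha$ and $\gamma$. We define $\Delta_M(\rho)$ as the supremum of $D^\infty=\delta^\infty-\bar\delta^\infty$ over all stable instances with $M$ agents that satisfy Assumptions~\ref{as:W} and~\ref{as:P} and have $\rho(W)\le\rho$. It is the best possible bound on the cost of decentralization in terms of $\alpha$, $\gamma$, $M$, and the spectral gap. Our goal is to find its growth rate in $M$.

\section{Main Analysis via Resolvents of Stochastic Matrices}

\subsection{Connections between the spectral radii and the gap}
We begin with the first question of \cite[Remark 2]{guohu}, which has a short answer.

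\begin{theorem}\label{thm:radii}
The characteristic polynomials of $\HH_{11}$ and $\HH_{22}$ depend on $W$ only through its eigenvalues. Moreover,
\begin{align*}
\bar\sigma_1&\le\sigma(\HH_{11})\le\max\{\bar\sigma_1,\ \rho(W)+\eta\},\\
\bar\sigma_2&\le\sigma(\HH_{22})\le\max\{\bar\sigma_2,\ (\rho(W)+\eta)^2\}.
\end{align*}
\end{theorem}

\begin{proof}
Bring $W$ to triangular form, using the same change of basis in every $H_i$. After reordering coordinates, $\HH_{11}$ and $\HH_{22}$ are block triangular. Their diagonal blocks $\HH(\lambda)$ and $\HH(\lambda,\lambda')$ are indexed by eigenvalues of $W$, and have $(j,i)$-th blocks
$$p_{ij}(\lambda I+\alpha A_i),\qquad p_{ij}(\lambda I+\alpha A_i)\otimes(\lambda' I+\alpha A_i).$$
This proves the first claim. Taking $\lambda=\lambda'=1$ gives the lower bounds.

Let $\Phi_k(\lambda)=(\lambda I+\alpha A(z^{k-1}))\cdots(\lambda I+\alpha A(z^0))$. The $(j,i)$-th block of $\HH(\lambda,\lambda')^k$ is
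$$\EE\big[\Phi_k(\lambda)\otimes\Phi_k(\lambda')\,1_{\{z^k=j\}}\mid z^0=i\big],$$
and $\HH(\lambda)^k$ has the same form with one factor. For a nontrivial eigenvalue, $\norm{\Phi_k(\lambda)}\le(\rho(W)+\eta)^k$. For the trivial one, $\EE[\norm{\Phi_k(1)}^2\mid z^0]$ has exponential rate at most $\bar\sigma_2$, because $\norm{\Phi}^2\le\vect(I)^\tp(\Phi\otimes\Phi)\vect(I)$ for real $\Phi$. The Cauchy--Schwarz inequality now gives the upper bounds.
\end{proof}

Hence, when $\rho(W)<r$, the network is stable exactly when centralized TD is stable.

\subsection{Stable networks with exponentially large errors}\label{sec:ex}
We now build an instance with $\rho(W)\le\rho<r$ and a large error.

$\bullet$ \textbf{The network}: Write $M=2\ell+b$ with $\ell,b\ge1$. Define a row-stochastic matrix $T$ in which a line of $\ell$ pairs leads into a group of $b$ vertices. Its entries are
\begin{align*}
&T_{2i-1,2i}=1,\quad T_{2i,2i-1}=\rho^2 &&(1\le i\le\ell),\\
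&T_{2i,2i+1}=1-\rho^2 &&(1\le i<\ell),\\
&T_{2\ell,j}=(1-\rho^2)/b,\quad T_{ij}=1/b &&(i,j>2\ell),
\end{align*}
and zero elsewhere. Its column sums are at most $1+1/b$, so $\norm T\le\sqrt{1+1/b}$. For $0<\beta<b/(b+1)$, let
\begin{equation}\label{eq:W}
W=J+\beta(I-J)T=\beta T+J(I-\beta T).
\end{equation}
This is a rank-one correction of the kind used by Brauer \cite{brauer} and in PageRank. The first expression shows that all row and column sums are one. The second shows that all entries are positive. Thus Assumption~\ref{as:W} holds.

The matrix $T$ is block triangular. Its $\ell$ pairs contribute the eigenvalues $\pm\rho$, and its last block contributes $1$ and $b-1$ zeros. The matrix $N=\beta(I-J)T$ annihilates $\one$ and acts as $\beta T$ modulo $\one$. Therefore
\begin{equation}\label{eq:spec}
\rho(W)=\beta\rho,\qquad \norm N\le\beta\sqrt{1+1/b}.
\end{equation}

Put $f=e_1-e_M$ and $\tilde e=(I-J)e_{2\ell}$. Since $TJ=J$, we have $N^j(I-J)=\beta^j(I-J)T^j$. Since no walk of $T$ leads from $M$ to $2\ell$, it follows that $f^\tp N^j\tilde e=\beta^j(T^j)_{1,2\ell}$. Summing over the walks along the line gives
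\begin{equation}\label{eq:gf}
\sum_{j\ge0}(f^\tp N^j\tilde e)\,x^j=\frac{(\beta x)^{2\ell-1}(1-\rho^2)^{\ell-1}}{(1-\beta^2\rho^2x^2)^{\ell}}.
\end{equation}

$\bullet$ \textbf{The environment}: The states are $\pm1$, and $\phi(s)=s$. At each step the state changes sign with probability $(1+\mu)/2$, where $\mu\in[0,1)$. Agent $2\ell$ always receives reward $1$, and all other rewards are zero. Assumption~\ref{as:P} holds.

The signs $u^k=s^ks^{k+1}$ are i.i.d.\ with mean $-\mu$, and $A(z^k)=\gamma u^k-1$. Since $|1+\alpha A(z^k)|\le1-(1-\gamma)\alpha$, we have $\bar\sigma_2<1$. By Theorem~\ref{thm:radii}, the instance is stable. In terms of $y^k=s^k\xi^k$, the recursion \eqref{eq:dis} becomes
\begin{equation}\label{eq:y}
y^{k+1}=\alpha\gamma y^k+u^k\big((N-\alpha I)y^k+\alpha\tilde e\big),
\end{equation}
where $u^k$ is independent of $y^k$.

\begin{proposition}\label{prop:lower}
For $0\le\rho<r$, these instances satisfy
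$$\sup_{\mu<1}D^\infty\ge\frac{\alpha^2}{2M}\left(\frac{\beta^2(1-\rho^2)}{r^2-\beta^2\rho^2}\right)^{2\ell}.$$
\end{proposition}

\begin{proof}
Let $\mu>0$ and take expectations in \eqref{eq:y}. The resulting linear recursion has spectral radius at most $\eta+\rho<1$, so
$$\EE y^k\to-\alpha(tI+N)^{-1}\tilde e,\qquad t=\frac{1-\alpha\gamma}{\mu}-\alpha>r .$$
By Jensen's inequality, $D^k\ge(f^\tp\EE y^k)^2/(2M)$. Evaluating \eqref{eq:gf} at $x=-1/t$ gives
$$|f^\tp(tI+N)^{-1}\tilde e|=\frac{\beta^{2\ell-1}(1-\rho^2)^{\ell-1}}{(t^2-\beta^2\rho^2)^\ell}.$$
Let $\mu\uparrow1$, so that $t\downarrow r$, and use $\beta(1-\rho^2)\le1$.
\end{proof}

\begin{remark}
The gap cannot guarantee stability when $\rho>r$. Take the same chain and features, and a two-agent network with eigenvalues $1$ and $-\rho$. The block $\HH(-\rho,-\rho)$ has spectral radius $\EE(\rho+\alpha-\alpha\gamma u^k)^2$, which tends to $(\rho+\eta)^2>1$ as $\mu\uparrow1$.
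\end{remark}

\subsection{A resolvent bound for stochastic matrices}
Next we prepare the proof that no network has a larger exponent. For $\rho<|\lambda|\le1$, define
$$F(\lambda)=\log\frac1{|\lambda|}+\sum_{k\ge1}\frac{\rho^k}{k}\big(\real\lambda^{-k}-1\big)_+ .$$
For real $t\in(\rho,1)$, summing the series gives
\begin{equation}\label{eq:F}
F(t)=\log\frac{1-\rho}{t-\rho},\qquad F(-t)=\frac12\log\frac{1-\rho^2}{t^2-\rho^2}.
\end{equation}

\begin{theorem}\label{thm:res}
Fix $0\le\rho<t<1$. Let $W$ be an $M\times M$ row-stochastic matrix with eigenvalues $1,\lambda_2,\dots,\lambda_M$, where $|\lambda_m|\le\rho$ for $m\ge2$. Then, for $t\le|\lambda|<1$,
$$|1-\lambda|\,\norm{(\lambda I-W)^{-1}}\le\exp\big(MF(\lambda)+o(M)\big).$$
The term $o(M)$ is uniform in $W$ and $\lambda$.
\end{theorem}

We view $W$ as a weighted digraph on $V=\{1,\dots,M\}$. Paths and cycles are simple and directed, and self-loops count as cycles. For a path or cycle $c$, let $|c|$ be its number of edges and $w(c)$ the product of their weights. We write $U\setminus c$ for $U$ with the vertices of $c$ removed. The following identities are standard forms of the Leibniz formula.

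\begin{fact}\label{fact:det}
Let $Z^*_U(x)=\det(I-xW_U)$. Then
\begin{equation}\label{eq:cyc}
Z^*_U(x)=\sum_{\mathcal C}\prod_{c\in\mathcal C}\big(-w(c)x^{|c|}\big),
\end{equation}
where $\mathcal C$ runs over families of vertex-disjoint cycles in $U$, including the empty family. Also,
\begin{equation}\label{eq:adj}
\adj(I-xW)_{ij}=\sum_{\Gamma}w(\Gamma)x^{|\Gamma|}Z^*_{V\setminus\Gamma}(x),
\end{equation}
where $\Gamma$ runs over paths from $i$ to $j$ (only the trivial path if $i=j$).
\end{fact}

Taking absolute values in \eqref{eq:cyc} loses too much. The proof keeps the cancellation among short cycles and takes absolute values only over the remaining cycles, of which few can be disjoint. The ratio recursion in Step 2 is the familiar one for repulsive lattice gases \cite{scottsokal}.

\vspace{0.05in}
\begin{proof}
Put $x=1/\lambda$ and $\chi(x)=\prod_{m\ge2}(1-\lambda_mx)$. Then
\begin{equation}\label{eq:resadj}
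(\lambda-1)(\lambda I-W)^{-1}=\adj(I-xW)/\chi(x).
\end{equation}
Fix $X,Y$ with $1/t<X<Y$ and $\rho Y<1$. Given $\varepsilon\in(0,1/2)$, let $\Lambda=2/(\varepsilon(1-\rho Y))$ and choose positive integers $L,d$ with
$$L\ge1/\varepsilon,\qquad 2X^{-L}\le\varepsilon,\qquad \Lambda^{1/d}X\le Y.$$
Set $K=L+L^2+\dots+L^d$. None of these constants depends on $M$, $W$, or $\lambda$. We take $M$ large in terms of them.

\emph{Step 1: Ordinary and exceptional cycles.}
Call a vertex $v$ \emph{bad} if $\sum_{k=0}^K(W^k)_{vv}Y^k>\Lambda$. Since $\tr W^k\le1+M\rho^k$, the total of these sums over $v$ is at most
$$(K+1)Y^K+\frac{M}{1-\rho Y}\le\varepsilon\Lambda M .$$
Thus at most $\varepsilon M$ vertices are bad. Call a cycle \emph{ordinary} if it has length at most $L$ and contains no bad vertex, and \emph{exceptional} otherwise. A family of disjoint exceptional cycles has at most $M/L+\varepsilon M\le2\varepsilon M$ members. Define $Z_U(x)$ by the sum \eqref{eq:cyc} restricted to families of ordinary cycles.

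\emph{Step 2: Positivity.}
For $v\in U$, consider the formal power series $g_{v,U}=Z_{U\setminus v}/Z_U$. Sorting families by the cycle through $v$ gives
$$Z_U=Z_{U\setminus v}-\sum_c w(c)x^{|c|}Z_{U\setminus c},$$
where $c=(v_1,\dots,v_{|c|})$ runs over the ordinary cycles in $U$ with $v_1=v$. Put $U_j=U\setminus\{v_1,\dots,v_{j-1}\}$. Dividing by $Z_U$ and telescoping, we obtain
\begin{equation}\label{eq:rec}
g_{v,U}=1+\sum_c w(c)\prod_{j=1}^{|c|}\big(x\,g_{v_j,U_j}\big).
\end{equation}
Collect these equations as $g=1+\Psi(xg)$. The coordinates of $\Psi$ are polynomials of degree at most $L$, with nonnegative coefficients and no constant term. Hence the iterates
$$g^{(0)}=1,\qquad g^{(j+1)}=1+\Psi(xg^{(j)})$$
increase coefficientwise to $g$, and $g^{(d)}$ has degree at most $K$.

The ratios $g^*_{v,U}=Z^*_{U\setminus v}/Z^*_U$ satisfy \eqref{eq:rec} with all cycles allowed. By Cramer's rule they equal $((I-xW_U)^{-1})_{vv}$. Therefore
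\begin{equation}\label{eq:dom}
0\preceq g_{v,U}\preceq g^*_{v,U}\preceq\sum_{k\ge0}(W^k)_{vv}x^k .
\end{equation}
The factor with $j=1$ in \eqref{eq:rec} is $xg_{v,U}$. So $g_{v,U}=1/(1-\psi)$ for a series $\psi\succeq0$ without constant term, and $\log g_{v,U}\succeq0$. Write
$$-\log Z_V=\sum_{k\ge1}a_kx^k,\qquad \log\frac{Z_U}{Z_V}=\sum_{k\ge1}a_k^Ux^k .$$
Delete the vertices one at a time, starting with those outside $U$. This expresses the first series as a sum of $M$ series of the form $\log g$, and the second as a partial sum. Consequently,
\begin{equation}\label{eq:aU}
0\le a_k^U\le a_k .
\end{equation}

\emph{Step 3: $Z_V$ has no zero in $|x|\le X$.}
Every coordinate of $g^{(d)}(Y)$ is at most $\Lambda$. For a bad vertex the coordinate equals $1$, and otherwise this follows from \eqref{eq:dom} and the degree bound. Let $h$ be the coordinatewise geometric mean of $g^{(0)}(Y),\dots,g^{(d-1)}(Y)$. Applying H\"older's inequality to the sum of monomials in each coordinate gives
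$$1+\Psi(Yh)\le\prod_{j=1}^{d}g^{(j)}(Y)^{1/d}\le\Lambda^{1/d}h=:h'.$$
Since $Xh'\le Yh$, we have $1+\Psi(Xh')\le h'$. By induction, $g^{(j)}(X)\le h'$ for all $j$. Thus every $g_{v,U}$ converges absolutely on $|x|\le X$. So does $1/Z_V$, which is a product of such series, and the claim follows. As $Z_V$ has degree at most $M$, factoring it yields $a_k\le MX^{-k}$.

\emph{Step 4: Comparison with $\chi$.}
We have $-\log\chi=\sum_k\bar a_kx^k$ with $\bar a_k=(\tr W^k-1)/k$ and $|\bar a_k|\le M\rho^k/k$. Hence $|a_k-\bar a_k|\le2MX^{-k}$ for all $k$.

Let $S$ be the set of vertices that are not bad. The polynomials $Z_V$ and $Z^*_S$ agree through degree $L$, so $a_k=\tr(W_S^k)/k$ for $k\le L$. Counting closed walks that visit a bad vertex gives
$$0\le\tr W^k-\tr W_S^k\le k\sum_{v\notin S}(W^k)_{vv}\le k\varepsilon M .$$
Thus $|a_k-\bar a_k|\le\varepsilon M$ for $k\le L$, once $M\ge1/\varepsilon$. The same bound holds for $k>L$ by the choice of $L$. Therefore $\sum_k|a_k-\bar a_k|t^{-k}\le M\kappa_0$, where
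$$\kappa_0=\sum_{k\ge1}\min\{\varepsilon,2X^{-k}\}\,t^{-k}.$$
By dominated convergence, $\kappa_0\to0$ as $\varepsilon\to0$.

Let $x_0=1-\varepsilon$, and recall that $1<|x|\le1/t<X$. Using \eqref{eq:aU} and then $1-x_0^k\le k\varepsilon$, we get, for every $U$,
\begin{align*}
&\log\left|\frac{Z_U(x)}{\chi(x)}\right|-\log\frac{Z_U(x_0)}{Z_V(x_0)}\\
&\quad=\sum_ka_k^U(\real x^k-x_0^k)+\sum_k(\bar a_k-a_k)\real x^k\\
&\quad\le\sum_ka_k(\real x^k-x_0^k)_++M\kappa_0\\
&\quad\le M\sum_k\frac{\rho^k}{k}(\real x^k-1)_++\frac{M\varepsilon}{1-\rho}+2M\kappa_0 .
\end{align*}
Put $\kappa=2\kappa_0+\varepsilon/(1-\rho)-\log x_0$. For $0\le n\le M$ we have $|x|^n\le x_0^n(|x|/x_0)^M$, and so
\begin{equation}\label{eq:term}
\left|\frac{x^nZ_U(x)}{\chi(x)}\right|\le e^{M(F(\lambda)+\kappa)}\,\frac{x_0^nZ_U(x_0)}{Z_V(x_0)} .
\end{equation}

\emph{Step 5: Summing over exceptional cycles.}
Separating the exceptional cycles in Fact~\ref{fact:det} gives
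$$\adj(I-xW)_{ij}=\sum_{\Gamma,\mathcal C}\pm\,w(\Gamma,\mathcal C)\,x^{n}Z_U(x).$$
Here $\mathcal C$ is a family of disjoint exceptional cycles avoiding the path $\Gamma$, and $w(\Gamma,\mathcal C)$ is the product of all their edge weights. The exponent $n\le M$ is the total number of edges, and $U$ is the set of unused vertices. By \eqref{eq:term}, the $(i,j)$-th entry of \eqref{eq:resadj} has modulus at most $e^{M(F(\lambda)+\kappa)}\Sigma$, where
$$\Sigma=\sum_{\Gamma,\mathcal C}w(\Gamma,\mathcal C)\,x_0^{n}\,\frac{Z_U(x_0)}{Z_V(x_0)} .$$

Mark each cycle by its smallest vertex, and fix the set of $q\le2\varepsilon M$ marks. Telescope $Z_U/Z_V$ by deleting first $\Gamma$ and then the cycles in the order of their marks. Each resulting ratio is a product of series $g$, so by \eqref{eq:dom} it is at most its starred version at $x_0$. For any remaining set $U'$ and mark $v\in U'$, the starred form of \eqref{eq:rec} gives
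$$\sum_{v\in c\subseteq U'}w(c)x_0^{|c|}\frac{Z^*_{U'\setminus c}(x_0)}{Z^*_{U'}(x_0)}=g^*_{v,U'}(x_0)-1\le\frac1\varepsilon .$$
If $v\notin U'$, the sum is empty. By \eqref{eq:adj}, the corresponding sum over $\Gamma$ equals $((I-x_0W)^{-1})_{ij}\le1/\varepsilon$. Summing from the last cycle backwards, the fixed set of marks contributes at most $\varepsilon^{-q-1}$. Since $\varepsilon^{-q}\le\varepsilon^{q-4\varepsilon M}$,
$$\Sigma\le\sum_{q\le2\varepsilon M}\binom Mq\varepsilon^{-q-1}\le\varepsilon^{-1-4\varepsilon M}(1+\varepsilon)^M .$$

The norm of \eqref{eq:resadj} is at most $M$ times the largest modulus of an entry. Its logarithm is therefore at most
$$MF(\lambda)+M\big(\kappa+\varepsilon+4\varepsilon\log(1/\varepsilon)\big)+\log(M/\varepsilon).$$
The coefficient of $M$ in the second term tends to zero with $\varepsilon$, which proves the theorem.
\end{proof}

\subsection{Exact exponent of the steady-state error}
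To apply Theorem~\ref{thm:res}, we need to maximize $F$ along a contour adapted to the TD update. The next lemma does this.

\begin{lemma}\label{lem:F}
Let $\rho<t\le|\lambda|<1$. If $|\lambda|^2\ge t$ or $\real\lambda\le0$, then $F(\lambda)\le F(-t)$.
\end{lemma}

\begin{proof}
If $|\lambda|^2\ge t$, then $|\lambda|^{-k}-1\le(t^{-k}-1)/2$. Hence $F(\lambda)\le F(t)/2$, which is at most $F(-t)$ by \eqref{eq:F}.

If $\real\lambda\le0$, write $\lambda=|\lambda|e^{\pm\mathrm i\omega}$ with $\omega\in[\pi/2,\pi]$. The $k$-th term of the series in $F(\lambda)$ is at most $c_k(\cos k\omega)_+$, where
$$c_k=\frac{\rho^k(t^{-k}-1)}{k}=\int_\rho^{\rho/t}\tau^{k-1}\,d\tau$$
is nonincreasing in $k$ and decays geometrically. The series in $F(-t)$ is $\sum_{k\text{ even}}c_k$. By summation by parts, it suffices to show that
\begin{equation}\label{eq:cos}
\sum_{k=1}^n(\cos k\omega)_+\le\lfloor n/2\rfloor\quad\text{for all }n.
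\end{equation}
We use $(\cos a)_++(\cos(a+2\vartheta))_+\le\max\{1,2|\cos\vartheta|\}$. If $\omega\ge2\pi/3$, the term $k=1$ vanishes, and we pair the other indices as $(2,3),(4,5),\dots$. If $\omega<2\pi/3$, the terms $k=1,2$ vanish, and we pair the others as $(3,5),(4,6),(7,9),(8,10),\dots$. In both cases each pair contributes at most $1$, and the $j$-th pair has no index below $2j$. This proves \eqref{eq:cos}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1)$ and $0\le\rho<r=1-(1+\gamma)\alpha<1$. Then
$$\lim_{M\to\infty}\frac1M\log\Delta_M(\rho)=\log\frac{1-\rho^2}{r^2-\rho^2}.$$
The limit is the same if we allow only two states, one feature, and a single agent with nonzero reward.
\end{theorem}

\begin{proof}
For the lower bound, choose $b\in\{\lceil\sqrt M\rceil,\lceil\sqrt M\rceil+1\}$ so that $M-b$ is even, and let $\beta=b/(b+2)$. Then $\beta\to1$ and $2\ell/M\to1$, and Proposition~\ref{prop:lower} applies.

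For the upper bound, take $t\in(\rho,r)$ with $t+2\alpha\ge1$. This holds for all $t$ close to $r$, since $r+2\alpha>1$. Consider the convex set
$$\Omega=\{\lambda\in\mathbb C:\ \max(|\lambda|,|\lambda-\alpha|)\le t+\alpha\}.$$
It contains the disc $|\lambda|\le t$ and lies in the disc of radius $t+\alpha<1$. In particular, its boundary has length at most $2\pi$.

Let $\lambda\in\partial\Omega$. Then $|\lambda|\ge t$. If $\real\lambda\ge0$, then $|\lambda|^2\ge(t+\alpha)^2-\alpha^2\ge t$, whichever constraint is active. So Lemma~\ref{lem:F} applies on all of $\partial\Omega$. Combining it with Theorem~\ref{thm:res} and the identity $(\lambda I-N)^{-1}=(\lambda I-W)^{-1}(I-J)+J/\lambda$, we obtain
$$C_W:=\max_{\lambda\in\partial\Omega}\norm{(\lambda I-N)^{-1}}\le e^{MF(-t)+o(M)},$$
uniformly over $W$ with $\rho(W)\le\rho$.

The matrix $\lambda I-\alpha\phi(s)\phi(s)^\tp$ is normal, and its eigenvalues lie on the segment from $\lambda$ to $\lambda-\alpha$. For $\lambda\in\Omega$, this gives
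$$\norm{\lambda I+\alpha A_i}\le t+\alpha+\alpha\gamma=1-(r-t).$$
For any sequence of pairs $i_1,\dots,i_k$, Cauchy's formula yields
\begin{align*}
&\prod_{j=1}^k\big(N\otimes I_p+\alpha I_M\otimes A_{i_j}\big)\\
&\quad=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}(\lambda I-N)^{-1}\otimes\prod_{j=1}^k(\lambda I+\alpha A_{i_j})\,d\lambda ,
\end{align*}
with both products in the same order. The left side therefore has norm at most $C_W(1-(r-t))^k$. Unrolling \eqref{eq:dis} along each trajectory, we conclude that
$$D^\infty\le\frac{\alpha^2C_W^2}{(r-t)^2}.$$
Hence $\limsup_M\frac1M\log\Delta_M(\rho)\le2F(-t)$. Let $t\uparrow r$ and use \eqref{eq:F}.
\end{proof}

\subsection{Implications for error bounds}

$\bullet$ \textbf{Bounds based on the gap}: A bound on $\delta^k$ for all $k$ also bounds $\delta^\infty$. So any such bound that describes the network only by $M$ and its spectral gap must be exponential in $M$. The best exponent is \eqref{eq:main}. For small $\alpha$ it equals $2(1+\gamma)\alpha/(1-\rho^2)+O(\alpha^2)$, and it diverges as $(1+\gamma)\alpha$ approaches the gap.

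$\bullet$ \textbf{Bounds based on the MJLS spectra}: For $\rho=0$, the matrix \eqref{eq:W} has the same eigenvalues as $J$. By Theorem~\ref{thm:radii}, even the full spectra of $\HH_{11}$ and $\HH_{22}$ cannot distinguish it from exact averaging. The exact formulas of \cite{guohu} remain valid, but these spectra do not control the size of the limit that the formulas produce.

$\bullet$ \textbf{Role of nonnegativity}: For general contractions with spectral radius at most $\rho$, the resolvent at $-r$ can grow by a factor $(1-\rho r)/(r-\rho)$ per dimension \cite{szehr}. For small $\alpha$, this would overestimate the exponent in \eqref{eq:main} by a factor close to $(1+\rho)^2$. Theorem~\ref{thm:res} and \eqref{eq:gf} show that the sharp factor per dimension for stochastic matrices is $\sqrt{(1-\rho^2)/(r^2-\rho^2)}$.

\section{Discussions on the Choice of Learning Rate}

In this section we examine two existing guidelines: the singular-value condition of \cite{doan}, and the estimate $\delta^\infty=O(\alpha)$ of \cite[Corollary 1]{guohu}.

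\subsection{Sharpness of the singular-value condition}
The matrix $N\otimes I_p$ commutes with every $I_M\otimes A_i$. A product of $k$ update matrices from \eqref{eq:dis} thus has norm at most $\sum_j\binom kj\norm{N^j}\eta^{k-j}$. Summing over $k$, we find that a stable instance with $\rho(W)<r$ satisfies
\begin{equation}\label{eq:simple}
\sqrt{D^\infty}\le\alpha\sum_{j\ge0}\norm{N^j}\,r^{-j-1}.
\end{equation}
If $\norm N\le\nu<r$, this gives $D^\infty\le\alpha^2/(r-\nu)^2$ for every $M$. The condition $\nu<r$ is the restriction $\alpha<(1-\nu)/(1+\gamma)$ of \cite[Lemma 1]{doan}. One might hope to relax it when the eigenvalues of $W$ already ensure stability. The next result rules this out.

\begin{corollary}
Let $0<r<\nu<1$. Let $\Delta_M^\nu$ be the supremum that defines $\Delta_M(0)$, restricted to networks with $\norm N\le\nu$. Then
$$\lim_{M\to\infty}\frac1M\log\Delta_M^\nu=2\log\frac\nu r>0 .$$
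\end{corollary}

\begin{proof}
Since $N^M=0$, the upper bound follows from \eqref{eq:simple}. For the lower bound, use Proposition~\ref{prop:lower} with $\rho=0$, with $b$ as in the proof of Theorem~\ref{thm:main}, and with $\beta=\nu b/(b+1)$. By \eqref{eq:spec}, $\norm N\le\nu$.
\end{proof}

\subsection{Steady-state error for small learning rates}
Proposition~\ref{prop:lower} uses a nearly periodic chain to reach the exact exponent. Exponential growth already occurs when the states are independent fair coin flips.

\begin{corollary}\label{cor:iid}
Take $\rho=\mu=0$ in Section~\ref{sec:ex}. For every $\gamma\in[0,1)$ and $0<\alpha\le1/2$, the instance is stable and
$$\delta^\infty\ge\frac{\alpha^2}{32\,\ell M}\left(\frac{\beta}{1-\alpha}\right)^{4\ell}.$$
\end{corollary}

\begin{proof}
Stability was shown in Section~\ref{sec:ex}. Since $\EE u^k=0$, \eqref{eq:y} gives $\EE y^k\to0$. By Fact~\ref{fact:mjls}, $Q=\lim_k\EE[y^k(y^k)^\tp]$ exists, and it satisfies
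\begin{equation}\label{eq:Q}
Q=\alpha^2\gamma^2Q+(N-\alpha I)Q(N-\alpha I)^\tp+\alpha^2\tilde e\tilde e^\tp .
\end{equation}
Drop the first term on the right and iterate to obtain
$$f^\tp Qf\ge\alpha^2\sum_{j\ge0}\big(f^\tp(N-\alpha I)^j\tilde e\big)^2 .$$
Let $n=2\ell$. By \eqref{eq:gf}, $f^\tp N^j\tilde e$ equals $\beta^{n-1}$ for $j=n-1$ and vanishes otherwise. Hence
$$f^\tp Qf\ge\frac{\alpha^2\beta^{2n-2}}{(1-\alpha)^{2n}}\sum_{i\ge0}\pi_i^2,$$
where $\pi_i=\binom{n-1+i}{i}\alpha^i(1-\alpha)^n$. This is a negative binomial distribution with mean $n\alpha/(1-\alpha)\le n$. At least half of its mass lies on the $2n$ points $i<2n$, so $\sum_i\pi_i^2\ge1/(8n)$. Finally, $\delta^\infty\ge\tr Q/M\ge f^\tp Qf/(2M)$.
\end{proof}

For example, let $M=1000$, $b=140$, $\beta=0.99$, and $\alpha=0.05$. Corollary~\ref{cor:iid} gives $\delta^\infty>10^{21}$. If we replace $W$ by $J$, then \eqref{eq:Q} and the same calculation for $\bar\theta^k$ (with $\theta^*=0$) give
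$$\delta^\infty=\frac{\alpha^2(1-1/M)}{M(1-\alpha^2-\alpha^2\gamma^2)}+\frac{\alpha}{M^2(2-\alpha-\alpha\gamma^2)},$$
which is below $10^{-5}$. The spectra of $\HH_{11}$ and $\HH_{22}$ are the same in the two cases.

Next let $M$ be a multiple of $4$, $b=M/2$, and $\beta=b/(b+2)$. Corollary~\ref{cor:iid} gives
$$\delta^\infty\ge\frac{\alpha^2e^{\alpha M-4}}{8M^2}\qquad(0<\alpha\le1/2).$$
This tends to infinity even for $\alpha=5(\log M)/M$. So although $\delta^\infty=O(\alpha)$ for each fixed network, a learning rate of that order can still be too large when the gap equals one and the states are independent.

\begin{remark}
Two design choices remove the growth. If $W$ is symmetric, then $\norm N=\rho(W)$, and \eqref{eq:simple} does not depend on $M$. Alternatively, the agents can average after taking the TD step, as in the diffusion strategies of \cite{tusayed}. A product of $k$ update matrices is then $N^k\otimes\Phi_k(1)$. Since $\norm N\le1$, the condition $\bar\sigma_2<1$ bounds $\limsup_kD^k$ by a constant independent of $M$ and $W$.
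\end{remark}

\begin{remark}
Our extremal matrices are supported on the complete graph and have small diagonal entries. We have not determined the exponent under a degree bound or a lower bound on the self-weights. The true order of the $o(M)$ term in $\log\Delta_M(\rho)$ is also left open.
\end{remark}

\section{CONCLUSION}
We determined how much the spectral gap of a doubly stochastic weight matrix says about decentralized TD(0). It controls the spectral radii of the MJLS description uniformly in the number of agents. The steady-state error can nevertheless grow exponentially with that number, and \eqref{eq:main} gives the exact worst-case exponent whenever $(1+\gamma)\alpha$ is smaller than the gap.

\begin{thebibliography}{99}
\bibitem{sutton} R. S. Sutton, ``Learning to predict by the methods of temporal differences,'' \emph{Machine Learning}, vol. 3, 1988.
\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Automat. Control}, vol. 42, 1997.
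\bibitem{bhandari} J. Bhandari, D. Russo, and R. Singal, ``A finite time analysis of temporal difference learning with linear function approximation,'' in \emph{COLT}, 2018.
\bibitem{srikant} R. Srikant and L. Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{COLT}, 2019.
\bibitem{husyed} B. Hu and U. A. Syed, ``Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory,'' in \emph{NeurIPS}, 2019.
\bibitem{sun} J. Sun, G. Wang, G. B. Giannakis, Q. Yang, and Z. Yang, ``Finite-sample analysis of decentralized temporal-difference learning with linear function approximation,'' arXiv:1911.00934, 2019.
\bibitem{doan} T. T. Doan, S. T. Maguluri, and J. Romberg, ``Finite-time performance of distributed temporal difference learning with linear function approximation,'' \emph{SIAM J. Math. Data Sci.}, vol. 3, 2021. Numbering follows arXiv:1907.12530.
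\bibitem{yang} H. Yang, S. Zhao, and Y. Liu, ``Distributed TD tracking with linear function approximation over directed communication networks,'' arXiv:2605.04466, 2026.
\bibitem{guohu} X. Guo and B. Hu, ``Exact formulas for finite-time estimation errors of decentralized temporal difference learning with linear function approximation,'' arXiv:2204.09801, 2022.
\bibitem{trefethen} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}. Princeton Univ. Press, 2005.
\bibitem{herman} I. Herman, D. Martinec, Z. Hur\'ak, and M. \v{S}ebek, ``Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon,'' \emph{IEEE Trans. Automat. Control}, vol. 60, 2015.
\bibitem{alghunaim} S. A. Alghunaim, H. Cai, and A. H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.
\bibitem{mehta} J. C. Mehta and L. J. Schulman, ``Edge expansion and spectral gap of nonnegative matrices,'' in \emph{SODA}, 2020.
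\bibitem{szehr} O. Szehr, ``Eigenvalue estimates for the resolvent of a non-normal matrix,'' \emph{J. Spectral Theory}, vol. 4, 2014.
\bibitem{viennot} G. X. Viennot, ``Heaps of pieces, I: Basic definitions and combinatorial lemmas,'' in \emph{Combinatoire \'Enum\'erative}, Lecture Notes in Math. 1234, Springer, 1986.
\bibitem{scottsokal} A. D. Scott and A. D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol. 118, 2005.
\bibitem{brauer} A. Brauer, ``Limits for the characteristic roots of a matrix IV: Applications to stochastic matrices,'' \emph{Duke Math. J.}, vol. 19, 1952.
\bibitem{tusayed} S.-Y. Tu and A. H. Sayed, ``Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\end{thebibliography}

\end{document}
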